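# Saddle Points and Non-Convergence of Block-Coordinate Descent in Cyclic Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drton, Fox and Wang fit linear structural equation models by maximizing the likelihood over one equation at a time, and they characterize the graphs for which all such updates are generically unique. We show that, for graphs with both feedback cycles and bows, generic data and random starting values ensure neither convergence nor avoidance of saddle points. We give a graph on 24 nodes, with a fixed update order, for which the algorithm converges to a strict saddle point on a nonempty open set of data and starting values. For every continuous self-map of a cube and every tolerance, we also construct a graph and an update order for which, on such an open set, two iterations apply that map to selected coefficient estimates up to the tolerance. These models are generically locally identifiable, the estimates are bounded, and every update is unique. Finally, for special data and starting values on six nodes, no accumulation point of the iterations is a critical point.

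## 1. Introduction

A linear structural equation model (SEM) expresses each of several variables as a linear function of the others and of an error term. Its structure is recorded in a mixed graph, with directed edges for direct effects and bi-directed edges for correlated errors. In the presence of feedback or error correlation, maximum likelihood estimates usually have to be computed iteratively.

Drton, Fox and Wang (2016), henceforth DFW, propose a block-coordinate descent (BCD) algorithm for this task. It extends the method of Drton, Eichler and Richardson (2009) to graphs with directed cycles and with *bows*, that is, pairs of edges $i\to j$ and $i\leftrightarrow j$. DFW prove that the updates are generically unique exactly when the graph satisfies a condition on half-collider paths. On the behavior in the limit, they state that each accumulation point is critical, and is a local maximum or a saddle point.

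The optimization literature suggests two ways to strengthen this statement. First, one might hope to exclude saddle points. With random starting values, strict saddles are avoided by block gradient and proximal methods (Lee et al., 2019; Song, Shen and Shi, 2017). The same holds for exact minimization over two blocks, under strong block convexity and a rank condition (Li, Zhu and Tang, 2019). Second, one might hope that bounded estimates converge, as they do for analytic objectives with uniformly strongly convex block problems (Xu and Yin, 2013).

We show that both improvements are impossible for the class of graphs treated by DFW, even if null sets of data and starting values are discarded and the model is required to be generically locally identifiable. In Theorem 2, the algorithm converges to a strict saddle point on an open set of data and starting values. In Theorem 3, again on an open set, its bounded estimates approximately follow a prescribed continuous map. The nodes are visited cyclically, in an order that is part of each construction.

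We also show that criticality of accumulation points needs a hypothesis once bows are allowed. Example 1 contradicts the assertion in Section 4.1 of DFW for special data and starting values, and Proposition 1 gives a sufficient condition. The results of DFW on the updates themselves are unaffected.

The closest earlier counterexamples are those of Powell (1973), in which coordinate minimization cycles among non-critical points, and of Bolte and Pauwels (2022), in which it fails to converge for a smooth convex function. Those objectives are designed freely. Ours is a Gaussian likelihood, and the behavior in Theorems 2 and 3 survives every small perturbation of the data. Our proofs rescale the parameters near a set of critical points. Such blow-ups are classical, and Achour, Hryniewicz and Westdickenberg (2025) use them to prove saddle avoidance. Theorem 2 also borrows the idea of pole placement from linear control (Wonham, 1967). Theorem 3 is in the spirit of universality results for learning in games (Andrade, Frongillo and Piliouras, 2021).

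Section 2 reviews the algorithm and presents the six-node example. Section 3 shows how a class of rational iterations can be embedded in the algorithm. Section 4 derives the two main results, and Section 5 discusses their scope. Routine proofs are in the appendices.

## 2. Likelihood inference by block-coordinate descent

### 2.1. Basics

Let $G$ be a mixed graph with vertex set $V$. The parents $\mathrm{pa}(i)$ and siblings $\mathrm{sib}(i)$ of node $i$ are the nodes $j$ with $j\to i$ and $j\leftrightarrow i$, respectively. The model has two parameters. The matrix $B=(\beta_{ij})$ has $\beta_{ij}=0$ unless $j\to i$, and $A=I-B$ is invertible. The positive definite matrix $\Omega=(\omega_{ij})$ has off-diagonal support in the bi-directed edges. The observations are centered normal with covariance matrix $\Sigma=A^{-1}\Omega A^{-T}$. The model is *generically locally identifiable* if the Jacobian of $(B,\Omega)\mapsto\Sigma$ generically has full column rank.

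Throughout, the data matrix $Y\in\mathbb R^{V\times N}$ has rank $|V|$, and $S=YY^T/N$. Up to constants, the log-likelihood function is
$$
\ell(B,\Omega)=\log\det(A)^2-\log\det\Omega-\operatorname{tr}(A^T\Omega^{-1}AS).
$$
A *strict saddle point* is a critical point at which the Hessian of $\ell$ has both a positive and a negative eigenvalue. For a matrix $A$, we write $A_C$ for the rows indexed by $C$ and $A_{CC'}$ for a submatrix. We abbreviate $V\setminus\{i\}$ by $-i$.

### 2.2. Block updates and accumulation points

The BCD update at node $i$ maximizes $\ell$ with $B_{-i}$ and $\Omega_{-i,-i}$ held fixed. Put $Z=\Omega_{-i,-i}^{-1}A_{-i}Y$. By Section 3.2 of DFW, the update minimizes
$$
\frac{\|Y_i-B_{i,\mathrm{pa}(i)}Y_{\mathrm{pa}(i)}-\Omega_{i,\mathrm{sib}(i)}Z_{\mathrm{sib}(i)}\|^2}{\det(A)^2}. \tag{2.1}
$$
It then sets the conditional variance of error $i$, given the other errors, to the numerator divided by $N$. This number is positive by their Lemma 3.

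An *iteration* updates every node once, in a fixed order. We write $(B^{(t)},\Omega^{(t)})$ for the estimate after $t$ iterations, and accumulation points refer to this sequence. A run is *well-defined* if every update problem has a unique solution.

A half-collider path consists of bi-directed edges, except that its first edge may be directed away from its first node. Empty paths are allowed. Its bi-directed portion comprises its nodes other than the tail of such a directed edge. The graph satisfies the *half-collider condition* if, for each $i$, the nodes in $\mathrm{sib}(i)$ can be reached from distinct nodes outside $\mathrm{pa}(i)\cup\{i\}$ by half-collider paths that avoid $i$ and have disjoint bi-directed portions. By Theorem 3 of DFW, this condition is equivalent to any finite number of iterations being well-defined for generic data and starting values.

The underlying algebraic requirement is their condition

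$(\mathrm{A1})_i$: the rows of $Z_{\mathrm{sib}(i)}$ and $Y_{\mathrm{pa}(i)\cup\{i\}}$ are jointly linearly independent.

The usual argument for criticality (compare Bertsekas, 1999, Section 2.7) applies when this condition holds in the limit.

**Proposition 1.** *If $(\mathrm{A1})_i$ holds for all $i$ at an accumulation point of a well-defined run, then that point is critical.*

The proof is in Appendix A.1. In all our examples, $(\mathrm{A1})_i$ holds at every update but fails in the limit for some $i$.

### 2.3. Models with one group of correlated errors

From now on, $V$ is the disjoint union of two sets $H$ and $W$, and the bi-directed edges are exactly the pairs of nodes in $H$. For fixed $B$, the likelihood equations for $\Omega$ have a unique solution $\hat\Omega(B)$, which is a maximizer. Its diagonal blocks are $A_HSA_H^T$ and $A_aSA_a^T$ for $a\in W$. The maximum value is $-f_S(B)-|V|$, where
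$$
f_S(B)=\log\det(A_HSA_H^T)+\sum_{a\in W}\log(A_aSA_a^T)-\log\det(A)^2. \tag{2.2}
$$

**Lemma 1.** *Suppose that $f_S$, as a function of the free entries in row $i$ of $B$, has a strict local minimizer. Then the update at $i$ is unique and sets row $i$ to this minimizer, whatever the current value of $\Omega$.*

The proof is in Appendix A.2. The lemma allows us to study the estimates of $B$ on their own.

**Example 1 (Non-critical accumulation points).** Let $H=\{1,2,3,4\}$ and $W=\{5,6\}$, with directed edges
$$
5\to1,\qquad 5\to2,\qquad 6\to2,\qquad 2\to3,\qquad 2\to4 .
$$
The half-collider condition holds: for $i=3,4$, use the path $5\to2$, and use empty paths otherwise. Put
$$
b=\beta_{26},\qquad c=(0,1,\beta_{32},\beta_{42})^T,\qquad p=\beta_{15}e_1+\beta_{25}c .
$$
In the model, the regression of the variables in $H$ on variables 5 and 6 has coefficient vectors $p$ and $bc$. The parameters are therefore identified whenever $\beta_{25}\ne0$.

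Define a positive definite matrix $K$ by
$$
p^TKp=(p_3+2p_4-2p_1)^2+(p_1+p_4)^2+(p_1+2p_4)^2+5p_2^2 .
$$
Let $S$ be the covariance matrix of $(X_1,\dots,X_6)$, where $X_H\sim\mathcal N(0,K^{-1})$, $X_6=X_3+X_4+\epsilon$, and $X_5,\epsilon$ are standard normal and independent of each other and of $X_H$. With $k=K^{-1}(e_3+e_4)$,
$$
f_S=\text{const}+\log\det\{K^{-1}+pp^T-b(ck^T+kc^T)+b^2S_{66}cc^T\}.
$$
At $b=0$, this gives $f_S=\text{const}+\log(1+p^TKp)$ and
$$
\frac{\partial f_S}{\partial b}=-2(\beta_{32}+\beta_{42})+\frac{2(c^TKp)(p_3+p_4)}{1+p^TKp}. \tag{2.3}
$$

Start from $b=0$ and $\beta_{25}=\beta_{32}=\beta_{42}=1$, and use the order $5,6,1,3,2,4$. Nodes 5 and 6 do not change $B$. The other updates are as follows.

- Node 1 sets $p_1=(2p_3+p_4)/6=1/2$.
- Node 3 sets $p_3=2p_1-2p_4=-1$, so $\beta_{32}=-1$.
- At node 2, the function $p^TKp=\text{const}+\beta_{25}+11\beta_{25}^2$ is minimized by $\beta_{25}=-1/22$. There $c^TKp=0$ and $\beta_{32}+\beta_{42}=0$, so (2.3) vanishes. The update is a least squares problem with linearly independent covariates, namely $Y_5$, $Y_6$ and the residuals of nodes $1,3,4$. Its unique solution is thus $(\beta_{25},b)=(-1/22,0)$.
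- Node 4 sets $p_4=(p_1-2p_3)/9=1/22$, so $\beta_{42}=-1$.

The vector $(p_2,p_3,p_4)$ has changed from $(1,1,1)$ to $(-1,1,1)/22$. These calculations are invariant under rescaling $p$ and under changing the sign of $p_2$. Hence the run is well-defined, and for $t\ge1$,
$$
\beta_{32}^{(t)}=\beta_{42}^{(t)}=(-1)^t,\qquad \beta_{25}^{(t)}=(-22)^{-t},\qquad \beta_{15}^{(t)}=11\cdot22^{-t},\qquad b^{(t)}=0 .
$$

Since the likelihood is non-decreasing, $\Sigma^{(t)}$ stays in a compact set of positive definite matrices. The same follows for $\Omega^{(t)}$, so accumulation points exist. At each of them, (2.3) equals $4$ or $-4$. A critical point of $\ell$ would have $\Omega=\hat\Omega(B)$ and $\nabla f_S(B)=0$. Thus no accumulation point is critical. ∎

Variable 5 acts here as an instrument whose estimated effect tends to zero. This relies on its sample covariance with the other variables being exactly zero. We next show that feedback can make instruments vanish on an open set of data.

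## 3. Block-coordinate descent near vanishing instruments

### 3.1. Iterations on a tree

Let $T$ be a tree on $\{1,\dots,n\}$, $n\ge2$, directed away from its root $1$. Each node $i>1$ has a parent $\pi(i)<i$. For $\theta\in\mathbb R^n$, regard $\theta_i$ as the weight of the edge $\pi(i)\to i$. Let $c_i\in\mathbb R^n$ have as its $j$-th entry the product of the weights on the directed path from $i$ to $j$. This entry is one for $j=i$, and zero if there is no such path. Put
$$
p=p(\theta)=\theta_1c_1 .
$$
The vector $c_i$ does not depend on $\theta_i$. The vector $p$ is affine in $\theta_i$ with slope $p_{\pi(i)}c_i$, where $p_{\pi(1)}:=1$.

Fix $\lambda=3/4$. A *tree iteration* $\Phi$ is specified by an order of the nodes, a number $\kappa\ge0$, vectors $\varphi_1,\dots,\varphi_n\in\mathbb R^n$, and a positive definite matrix $Q$ with inner product $\langle\cdot,\cdot\rangle_Q$. To compute $\Phi(\theta)$, visit the nodes in order, and at node $i$ replace $\theta_i$ by the minimizer of
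$$
\|p-\kappa p^\circ\|_Q^2-2\varphi_i^Tp. \tag{3.1}
$$
At the end, divide $\theta_1$ by $\lambda$. Here and below, a superscript $\circ$ marks the value at the start of the current iteration.

The domain of $\Phi$ is the open set on which $p_{\pi(i)}\neq0$ whenever a node $i$ is visited. There $\Phi$ is smooth, and step $i$ is characterized by
$$
c_i^T\{Q(p-\kappa p^\circ)-\varphi_i\}=0. \tag{3.2}
$$

A *trap* for a map is a nonempty compact subset of its domain that is mapped into its own interior. A fixed point is *attracting* if the Jacobian there has spectral radius less than one. We use the following standard fact repeatedly.

**Lemma 2.** *Let $\mathcal C$ be a trap for $\Psi_0$, where $\Psi_\eta(y)$ is smooth in $(\eta,y)$ near $\{0\}\times\mathcal C$. Then $\mathcal C$ is a trap for $\Psi_\eta$ for small $\eta$. If $y^\star\in\mathcal C$ is an attracting fixed point of $\Psi_0$, then $y^\star$ has a neighborhood from which, for all small $\eta$, the iterates of $\Psi_\eta$ converge to an attracting fixed point in $\mathcal C$.*

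*Proof.* The first claim follows from compactness. For the second, choose a norm in which the Jacobian at $y^\star$ has norm less than one. A small closed ball about $y^\star$ is then a trap on which $\Psi_\eta$ is a contraction for all small $\eta$. ∎

### 3.2. The graphs

For $m\ge2$, define a mixed graph $G(T,m)$ as follows. The set $H$ consists of the nodes of $T$ and a set $D=\{1',\dots,n'\}$ of *driving nodes*. For each $i\in H$, the set $W$ contains an *instrument* $w_i$ and further nodes $u_{i1},\dots,u_{im}$. The edges are:

1. the directed edges of $T$;
2. $u_{ik}\to w_i\to i$ for all $i\in H$ and $k\le m$;
3. $i\to a$ for all $i\in H$ and $a\in W$;
4. $i\leftrightarrow j$ for all distinct $i,j\in H$.

The graph has $2n(m+2)$ nodes. Every edge of $T$ belongs to a bow, and the edges of the third type create feedback.

**Proposition 2.** *The graph $G(T,m)$ satisfies the half-collider condition, and its model is generically locally identifiable.*

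The proof is in Appendix B.1.

### 3.3. Expanding the profile likelihood

Let $x=(\beta_{i,\pi(i)}:2\le i\le n)$ collect the coefficients of the tree edges, and put $v_i=\beta_{i,w_i}$ for $i\in H$. Regress each $a\in W$ on its parents by least squares. Write $\hat B_W=\hat B_W(S)$ for the coefficients and $\sigma_a^2$ for the residual variances, and put
$$
\hat A=I-\hat B_{WW},\qquad \hat\Sigma=\hat A^{-1}\operatorname{diag}(\sigma_a^2)\hat A^{-T}.
$$
Let $z$ consist of $v$ and the free entries of $B_W-\hat B_W$. We use $(x,z)$ as coordinates for $B$.

Define $P=A_{HH}^{-1}B_{HW}$. Column $w_i$ of $P$ is $v_ic_i$, where $c_i$ is column $i$ of $A_{HH}^{-1}$. All other columns vanish. For $i\in D$, $c_i$ is a unit vector. For $i\in T$, it is the vector from Section 3.1 for $\theta=(v_1,x)$, padded with zeros.

**Lemma 3.** *(i) For every positive definite $S$, the value $f_S(x,0)$ does not depend on $x$, and $\nabla_zf_S(x,0)=0$ for all $x$.*

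*(ii) Suppose that $S_{HW}=0$ and $S_{HH}=K^{-1}$. Put $U=B_{WH}$ and $\Delta=B_{WW}-\hat B_{WW}$. The quadratic term in the Taylor expansion of $f_S$ in $z$ is*
$$
q(x,z)=\operatorname{tr}(KPS_{WW}P^T)+\sum_{a\in W}\frac{\Delta_aS_{WW}\Delta_a^T+U_aK^{-1}U_a^T}{\sigma_a^2}+2\operatorname{tr}(\hat A^{-1}UP). \tag{3.3}
$$

*Proof.* We have $\det A_{HH}=\det A_{WW}=1$ and $A_H=A_{HH}(I,-P)$. Hence
$$
f_S=\log\det\{(I,-P)S(I,-P)^T\}+\sum_{a\in W}\log(A_aSA_a^T)-\log\det(I-A_{WW}^{-1}B_{WH}P)^2. \tag{3.4}
$$
At $z=0$ we have $P=0$, so $x$ drops out. The middle sum has no linear term in $z$, by the normal equations. The other two terms contribute
$$
-2\operatorname{tr}(S_{WH}S_{HH}^{-1}P)+2\operatorname{tr}(\hat A^{-1}\hat B_{WH}P).
$$
Every node of $H$ is a parent of every node of $W$, so the normal equations include $\hat AS_{WH}=\hat B_{WH}S_{HH}$. The two contributions cancel, which proves (i).

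Under the assumptions of (ii), $\hat B_{WH}=0$. Expanding the three terms of (3.4) gives the three terms of (3.3). ∎

The cancellation in (i) is due to the determinant term that feedback adds to the likelihood. It holds for all data, and this is what makes our examples stable. The next lemma, proved in Appendix B.2, gives us control over (3.3).

**Lemma 4.** *Let $R$ be a positive definite $H\times H$ correlation matrix, and let $\kappa_i>1/m$ for $i\in H$. There is a positive definite matrix $S_{WW}$ such that, when $S_{HW}=0$, the submatrices of $S_{WW}$ and $\hat\Sigma$ indexed by the instruments are $R$ and $\operatorname{diag}(\kappa_i)$, respectively.*

Take such data, and minimize $q$ one row at a time, visiting $W$ first. The problems for the rows in $W$ are strictly convex and do not interact. Their solutions are
$$
\Delta=0,\qquad U=-\operatorname{diag}(\sigma_a^2)\hat A^{-T}(P^\circ)^TK,
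$$
regardless of the previous values of $\Delta$ and $U$. Up to a constant, the objective for the subsequent updates in $H$ is then
$$
\sum_{i,j\in H}R_{ij}v_iv_j\,c_i^TKc_j-2\sum_{i\in H}\kappa_iv_iv_i^\circ\,c_i^TKc_i^\circ. \tag{3.5}
$$
The same calculation shows that
$$
\min_{U,\Delta}q=\sum_{i,j\in H}R_{ij}v_iv_j\,c_i^TKc_j-\sum_{i\in H}\kappa_iv_i^2\,c_i^TKc_i. \tag{3.6}
$$

### 3.4. Realizing a tree iteration

**Theorem 1.** *Let $\Phi$ be a tree iteration with a trap $\mathcal C$. Let $m\ge2$ satisfy $\kappa>1/m$, and suppose that*
$$
\|c_i^\circ\|_Q<\lambda m\|c_i\|_Q \tag{3.7}
$$
*whenever a node $i>1$ is visited in an iteration that starts in $\mathcal C$. For every $\varepsilon>0$, there are an update order for $G(T,m)$ and a nonempty open set $\mathcal U$ of pairs $(S,B^{(0)})$ such that the following hold on $\mathcal U$, for every $\Omega^{(0)}$.*

*(i) The run is well-defined.*

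*(ii) There are points $\theta^{(t)}=(\theta_1^{(t)},x^{(t)})\in\mathcal C$ with $\|\theta^{(t+1)}-\Phi(\theta^{(t)})\|<\varepsilon$ for all $t\geq0$. Every interior point of $\mathcal C$ occurs as $\theta^{(0)}$ for some pair in $\mathcal U$.*

*(iii) We have $z^{(t)}\to0$ and $\Omega^{(t)}-\hat\Omega(B^{(t)})\to0$. The estimates stay in a compact subset of the parameter space, and $\Sigma^{(t)}$ converges.*

*(iv) Every accumulation point is a strict saddle point if $\kappa>1$, and a local maximum if $\kappa<1$.*

*If $\Phi$ has an attracting fixed point in $\mathcal C$, then $(B^{(t)},\Omega^{(t)})$ converges on a nonempty open subset of $\mathcal U$.*

*Proof.* The coefficients $v_D$ of the driving nodes will shrink by the factor $\lambda$, one after another. Each tree node therefore sees a different value of $v_D$, and this supplies the vectors $\varphi_i$.

*(a) The driving nodes.* For $\rho,\kappa'>0$, consider the successive updates
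$$
v_a\leftarrow\kappa'v_a+\rho\sum_{b\in D\setminus\{a\}}v_b,\qquad a=1',\dots,n'. \tag{3.8}
$$
Together they multiply $v_D$ by a matrix $M$ with positive entries. Its Perron eigenvalue is continuous in $(\rho,\kappa')$, exceeds $\kappa'$, and tends to $\kappa'$ as $\rho\to0$. We may thus choose $\rho<1/(4n)$ and $\kappa'\in(1/2,3/4)$ so that it equals $\lambda$.

Let $\delta$ and $\nu$ be positive right and left eigenvectors with $\nu^T\delta=1$. By Perron's theorem, $M/\lambda$ contracts the hyperplane $\nu^Tv_D=1$ towards $\delta$ in a suitable norm.

When started at $\delta$, the first $k$ updates in (3.8) produce
$$
\delta^{[k]}=(\lambda\delta_1,\dots,\lambda\delta_k,\delta_{k+1},\dots,\delta_n)^T .
$$
The vectors $\delta^{[1]},\dots,\delta^{[n]}$ are linearly independent, because their consecutive differences span $e_2,\dots,e_n$ and their first coordinate is nonzero. Let $i_1,\dots,i_n$ be the order used by $\Phi$. There is then a matrix $F$ with
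$$
F\delta^{[k]}=\varphi_{i_k},\qquad k=1,\dots,n. \tag{3.9}
$$
Our update order visits $W$ first, followed by $1',i_1,2',i_2,\dots,n',i_n$.

*(b) The data.* By (3.7) and compactness, we can choose $\kappa''\in(1/m,1)$ such that
$$
\kappa''\|c_i^\circ\|_Q<\lambda\|c_i\|_Q \tag{3.10}
$$
at all visits considered in (3.7). Set $\kappa_i=\kappa'$ on $D$, $\kappa_1=\kappa$, and $\kappa_i=\kappa''$ on $T\setminus\{1\}$. Let $R_{ij}=1/2$ for distinct $i,j\in D\cup\{1\}$, and let the other off-diagonal entries of $R$ vanish.

For $h>0$, define a symmetric matrix $K$ by
$$
K_{DD}=(1+2\rho)I-2\rho\mathbf 1\mathbf 1^T,\qquad K_{TD}=-2hF,\qquad K_{TT}=hQ .
$$
It is positive definite for small $h$. Let $S_0$ be block diagonal, with blocks $K^{-1}$ and the matrix from Lemma 4.

*(c) The iteration for $q$.* With these choices, (3.5) equals
$$
\sum_{a\in D}(v_a^2-2\kappa'v_av_a^\circ)-\rho\sum_{\substack{a,b\in D\\a\ne b}}v_av_b+hJ,
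$$
where
$$
J=\|p\|_Q^2-2\kappa\langle p,p^\circ\rangle_Q-2p^TFv_D+\sum_{i=2}^n\Big(v_i^2\|c_i\|_Q^2-2\kappa''v_iv_i^\circ\langle c_i,c_i^\circ\rangle_Q\Big).
$$
A driving node performs (3.8) with the additional term $h(F^Tp)_a$. A tree node minimizes $J$. Its block Hessian is positive definite when $p_{\pi(i)}\neq0$, and for $i>1$ it sets
$$
v_i=\kappa''v_i^\circ\,\langle c_i,c_i^\circ\rangle_Q/\|c_i\|_Q^2. \tag{3.11}
$$

Consider states $(\theta,v_D,v_2,\dots,v_n)$ with $\nu^Tv_D=1$. Let $\Psi_h$ perform one iteration and then divide all of $v$, including $v_1=\theta_1$, by the new value of $\nu^Tv_D$. The formulas just given extend $\Psi_h$ smoothly to $h=0$, where the divisor is exactly $\lambda$. By (3.9),
$$
\Psi_0(\theta,\delta,0)=(\Phi(\theta),\delta,0).
$$
The map $\Psi_0$ contracts $v_D$ towards $\delta$. By (3.10) and (3.11), it also contracts each of $v_2,\dots,v_n$ towards zero on a neighborhood of $\mathcal C\times\{(\delta,0)\}$. Hence the product of $\mathcal C$, a small ball about $\delta$ in the hyperplane, and a small cube about zero is a trap for $\Psi_0$. We take the ball and cube small enough that the $\theta$-component of $\Psi_0$ is within $\varepsilon/3$ of $\Phi$.

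Now fix $h>0$ so small that this product is a trap for $\Psi_h$, the error is less than $2\varepsilon/3$, and the divisor lies in $(1/2,7/8)$. Part (f) imposes one more upper bound on $h$, which does not depend on later choices.

Finally, adjoin the coordinates $(U,\Delta)$ and normalize them by the same divisor. Their old values have no effect on the iteration. Taking the product with a large ball therefore gives a trap $\mathcal C'$ for the full normalized iteration of $q$.

*(d) The iteration for $f_S$.* By Lemma 3(i), the function
$$
q_{S,r}(x,\zeta)=\frac{f_S(x,r\zeta)-f_S(x,0)}{r^2}=\int_0^1(1-s)\,\zeta^T\nabla_z^2f_S(x,sr\zeta)\,\zeta\,ds \tag{3.12}
$$
extends to $r=0$ and is jointly smooth in $(S,r,x,\zeta)$ there. Moreover, $q_{S_0,0}=q$.

The states visited in an iteration of $q$ from $\mathcal C'$ form a compact set, and all block Hessians encountered are positive definite. By the implicit function theorem, the successive block minimizers continue smoothly to strict local block minimizers of $q_{S,r}$ for $(S,r)$ near $(S_0,0)$. Since $f_S(x,0)$ does not depend on $x$, for $r>0$ they are also strict local block minimizers of $f_S$, with $z=r\zeta$. By Lemma 1, they are the unique BCD updates.

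By Lemma 2, there are an open neighborhood $\mathcal S$ of $S_0$ and a number $r_0>0$ with the following property. For $S\in\mathcal S$ and $|r|<r_0$, the normalized iteration has trap $\mathcal C'$, error less than $\varepsilon$, and divisor in $(1/2,7/8)$. Define
$$
\mathcal U=\{(S,B):S\in\mathcal S,\ \ 0<r:=\nu^Tv_D<r_0,\ \ (x,z/r)\in\operatorname{int}\mathcal C'\},
$$
where the interior is relative to the normalizing hyperplane. This set is open and nonempty.

Each BCD iteration keeps $(x,z/r)$ in $\mathcal C'$ and multiplies $r$ by a number in $(1/2,7/8)$. Induction proves (i) and (ii), with $\theta=(v_1/r,x)$. It also shows that $z\to0$ and that $x$ is bounded along the sequence of all individual updates.

*(e) The error covariances.* These two facts imply $\Omega^{(t)}-\hat\Omega(B^{(t)})\to0$, as shown in Appendix B.3. At $z=0$ and $\Omega=\hat\Omega(B)$, the variables in $H$ have covariance matrix $S_{HH}$, and those in $W$ follow their least squares regressions. This distribution does not depend on $x$, and (iii) follows.

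*(f) The accumulation points.* All of them have $z=0$ and $\Omega=\hat\Omega(B)$, so they are critical by Lemma 3(i). At $S_0$, the form (3.6) is
$$
v_D^T\{(1+\rho-\kappa')I-\rho\mathbf 1\mathbf 1^T\}v_D-2hv_1c_1^TFv_D+h(1-\kappa)v_1^2\|c_1\|_Q^2+h(1-\kappa'')\sum_{i=2}^nv_i^2\|c_i\|_Q^2 .
$$

If $\kappa>1$, this is negative when only $v_1$ is nonzero. Then $f_S$ has a direction of negative curvature, and $\ell$ has one of positive curvature. Since $\ell$ has negative curvature in each $\omega_{aa}$, $a\in W$, the point is a strict saddle.

If $\kappa<1$, the form is positive definite for small $h$, uniformly over the compact range of $x$. Indeed, its first term is positive definite, and its cross term changes the Schur complement only by $O(h^2)$. Thus $\nabla_z^2f_S(x,0)$ is positive definite. Together with Lemma 3(i), this makes $(x,0)$ a local minimum of $f_S$, and so the point is a local maximum of $\ell$.

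Both conclusions extend to all $S\in\mathcal S$ after shrinking $\mathcal S$. This proves (iv).

*(g) Convergence.* Let $\theta^\star$ be an attracting fixed point of $\Phi$. The Jacobian of $\Psi_0$ at $(\theta^\star,\delta,0)$ is block triangular. Its diagonal blocks are the Jacobian of $\Phi$ and the contractions from (c), so this fixed point is attracting. By Lemma 2, $\Psi_h$ has an attracting fixed point if $h$ was chosen small enough. Adjoining $(U,\Delta)$ adds only zero eigenvalues.

Now adjoin $r$ as a further state variable. The hyperplane $r=0$ is invariant, and the additional eigenvalue is the divisor, which lies in $(1/2,7/8)$. Apply Lemma 2 once more, with parameter $S$. It shows that $x^{(t)}$ converges on a nonempty open subset of $\mathcal U$. By (iii), the full estimate converges there as well. ∎

## 4. Limiting behavior of the algorithm

### 4.1. Convergence to a saddle point

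When $\kappa>1$, the likelihood could be raised above its limiting value by moving $v_1$ away from zero and adjusting $U$. We now arrange for two bow coefficients to react to such a movement and cancel it.

**Theorem 2.** *There is a mixed graph on 24 nodes that satisfies the half-collider condition, defines a generically locally identifiable model, and has the following property. For a fixed update order, a nonempty open set of pairs $(S,B^{(0)})$, and every $\Omega^{(0)}$, the BCD algorithm is well-defined and converges to a strict saddle point of the likelihood function.*

*Proof.* Let $T$ be the path $1\to2\to3$, and take $m=2$. Then $G(T,2)$ has 24 nodes, and Proposition 2 applies. We construct a tree iteration with $\kappa=2$ and order $2,3,1$ for which $\theta^\star=(1,1,1)$ is an attracting fixed point.

At $\theta^\star$, we have $c_1=(1,1,1)^T$, $c_2=(0,1,1)^T$ and $c_3=(0,0,1)^T$. Choose $Q$ so that these vectors have the positive definite Gram matrix
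$$
\big(\langle c_i,c_j\rangle_Q\big)=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix}.
$$
Since $c_1,c_2,c_3$ form a basis, there are vectors $\psi_1,\psi_2,\psi_3$ with
$$
\big(\psi_i^Tc_j\big)=\begin{pmatrix}0&12/7&7\\0&0&-3\\0&0&0\end{pmatrix}.
$$
Set $\varphi_1=(\lambda-2)Qc_1-\psi_1$, and $\varphi_i=-Qc_1-\psi_i$ for $i=2,3$.

Start at $\theta^\star$, so that $p^\circ=c_1$. Because $\psi_i^Tc_i=0$, equation (3.2) is solved by $p=c_1$ at nodes 2 and 3, and by $p=\lambda c_1$ at node 1. The final division by $\lambda$ gives $\Phi(\theta^\star)=\theta^\star$.

Let $a=(a_1,a_2,a_3)$ be an infinitesimal change in $\theta$, and let $b$ be the resulting change in $\Phi(\theta)$. Linearizing (3.2) gives
$$
\langle c_i,dp-2\,dp^\circ\rangle_Q+\psi_i^Tdc_i=0,\qquad dp^\circ=a_1c_1+a_2c_2+a_3c_3 .
$$
The differentials at the three steps are:

| Node $i$ | $dp$ | $dc_i$ |
|---|---|---|
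| 2 | $a_1c_1+b_2c_2+a_3c_3$ | $a_3c_3$ |
| 3 | $a_1c_1+b_2c_2+b_3c_3$ | $0$ |
| 1 | $\lambda(b_1c_1+b_2c_2+b_3c_3)$ | $b_2c_2+b_3c_3$ |

Substitution yields
$$
\begin{aligned}
b_2&=2a_2+\tfrac72a_3,\\
b_3&=\tfrac12a_1+a_2+2a_3-\tfrac12b_2=\tfrac12a_1+\tfrac14a_3,\\
\tfrac34b_1&=2a_1+a_3-\tfrac{12}7b_2-\big(7+\tfrac38\big)b_3 .
\end{aligned}
$$
As $2a_1+a_3=4b_3$, the last line reads $b_1=-\tfrac{16}7b_2-\tfrac92b_3$. The Jacobian of $\Phi$ at $\theta^\star$ is therefore
$$
\begin{pmatrix}-9/4&-32/7&-73/8\\0&2&7/2\\1/2&0&1/4\end{pmatrix}.
$$
Its trace is zero. Its principal $2\times2$ minors sum to $-\tfrac92+4+\tfrac12=0$. Its first row is a combination of the other two, so its determinant vanishes. Hence all eigenvalues are zero, and $\theta^\star$ is attracting.

In a suitable norm, a small closed ball about $\theta^\star$ is a trap. Condition (3.7) holds on it because $c_i=c_i^\circ$ at $\theta^\star$ and $\lambda m=3/2$. Since $\kappa>1$, Theorem 1 completes the proof. ∎

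**Corollary 1.** *For the graph and order in Theorem 2, let the data be a sample of size $N\ge24$ from any nondegenerate centered normal distribution. Draw $B^{(0)}$ independently from an everywhere positive density. With positive probability, the algorithm converges to a strict saddle point.*

*Proof.* The pair $(S,B^{(0)})$ has an everywhere positive density. ∎

### 4.2. Estimates that follow a prescribed map

In this subsection, $\|\cdot\|$ is the maximum norm.

**Theorem 3.** *Let $g:[-1,1]^d\to[-1,1]^d$ be continuous, and let $\varepsilon>0$. There are a mixed graph, an update order, $d$ directed edges, and a nonempty open set $\mathcal U$ of pairs $(S,B^{(0)})$ with the following properties. The graph satisfies the half-collider condition, and its model is generically locally identifiable. On $\mathcal U$, and for every $\Omega^{(0)}$:*

*(i) The run is well-defined and stays in a compact subset of the parameter space. Its covariance matrices converge, and its accumulation points are local maxima.*

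*(ii) The estimates $\xi^{(t)}$ of the $d$ edge coefficients lie in $(-1,1)^d$ and satisfy*
$$
\|\xi^{(t+2)}-g(\xi^{(t)})\|<\varepsilon\qquad\text{for all }t\ge0 .
$$

*Every point of $(-1,1)^d$ occurs as $\xi^{(0)}$ for some pair in $\mathcal U$.*

*Proof.* *(a) Assignments as limits of tree iterations.* For each node $i$ of a tree, let $L_i$ be a linear form in $p_1,\dots,p_{i-1}$. Let $\mu_i=(\mu_{ij})_j$ be a vector supported on $i$ and its children. Define a map $\Phi_0$ that visits $1,\dots,n$ in turn and chooses $\theta_i$ so as to carry out the assignment
$$
p_i\leftarrow L_i(p)+\mu_{ii}+\sum_{j:\,\pi(j)=i}\mu_{ij}\theta_j. \tag{4.1}
$$
At the end, it divides $\theta_1$ by $\lambda$.

This map is a limit of tree iterations. For $\tau>0$, take $\kappa=0$ and
$$
\|p\|_Q^2=\sum_{j=1}^n\tau^j\{p_j-L_j(p)\}^2,\qquad \varphi_i=\tau^i\mu_i .
$$
The terms with $j<i$ do not depend on $\theta_i$. After dropping them and dividing by $\tau^i$, the objective (3.1) is a quadratic in $\theta_i$ whose coefficients tend, as $\tau\to0$, to those of
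$$
\{p_i-L_i(p)\}^2-2p_i\,\mu_i^Tc_i .
$$
The minimizer of this limit is (4.1).

Consequently, on a trap for $\Phi_0$, we can approximate $\Phi_0$ arbitrarily well by a tree iteration with the same trap and with $0<\kappa<1$. We choose first $\tau$ and then $\kappa$ small. The hypotheses of Theorem 1 then hold for large $m$, by compactness.

*(b) Approximating $g$.* Consider the functions $1/\Lambda$, where $\Lambda$ is affine and at least one on the cube. Their closed linear span contains all derivatives with respect to $\alpha$, at $\alpha=0$, of $X\mapsto(2-\alpha^TX)^{-1}$. It thus contains all monomials, and hence all continuous functions.

By approximating a slightly shrunken version of $g$, we obtain a number $\gamma<1$ and finite sums
$$
\tilde g_k=\sum_l\alpha_{kl}/\Lambda_l,\qquad k=1,\dots,d,
$$
such that $\|\tilde g-g\|<\varepsilon/4$ and $\|\tilde g\|<\gamma$ on the cube.

*(c) The tree.* The root has children $s_k$ and $o_k$ for $k\le d$. Node $s_k$ has children $a_{k0}$ and $a_{kl}$, $l\ge1$. Each $a_{kl}$ with $l\ge1$ has one child $b_{kl}$. We number the root first, followed by the nodes of types $s$, $a$, $b$ and $o$.

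For $0<\eta<1/2$, write $X_k=(p_{s_k}-1)/\eta$, and use the assignments
$$
\begin{aligned}
p_1&\leftarrow1,& p_{s_k}&\leftarrow1+\textstyle\sum_l\alpha_{kl}\theta_{a_{kl}}-\theta_{a_{k0}},\\
p_{a_{kl}}&\leftarrow\Lambda_l(X)+\eta\,\theta_{b_{kl}},\qquad& p_{a_{k0}}&\leftarrow\textstyle\sum_l\alpha_{kl}\Lambda_l(X),\\
p_{b_{kl}}&\leftarrow1,& p_{o_k}&\leftarrow X_k .
\end{aligned}
$$
All of them have the form (4.1). The selected coefficients are $\xi_k=\theta_{o_k}$.

The first step sets $\theta_1=1$. We therefore describe a state by $\theta_1$ and $p=p(1,\theta_2,\dots,\theta_n)$, which is a valid change of coordinates when $p$ is nonzero at all non-leaf nodes. Put $y_{kl}=\{p_{a_{kl}}-\Lambda_l(X)\}/\eta$. Let $\mathcal C_0$ be the compact set defined by the equations
$$
\theta_1=1/\lambda,\qquad p_{a_{k0}}=\sum_l\alpha_{kl}\Lambda_l(X),\qquad p_{b_{kl}}=1,\qquad p_{o_k}=X_k \tag{4.2}
$$
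and the inequalities
$$
|X_k|\le1,\qquad 0\le y_{kl}\le2,\qquad \Big|\sum_l\alpha_{kl}y_{kl}\Big|\le\gamma. \tag{4.3}
$$
On $\mathcal C_0$ we have $\xi=X$, and $\Phi_0$ produces
$$
X_k'=\frac{\sum_l\alpha_{kl}y_{kl}}{1+\eta X_k},\qquad y_{kl}'=\frac1{\Lambda_l(X)+\eta y_{kl}}. \tag{4.4}
$$
For small $\eta$, these values satisfy (4.3) strictly. Every parent has $p_{\pi(i)}\geq1/2$ when its child $i$ is visited, so $\mathcal C_0$ lies in the domain of $\Phi_0$. Applying (4.4) twice gives $X''=\tilde g(X)+O(\eta)$, uniformly on $\mathcal C_0$. Fix $\eta$ so that $\|X''-g(X)\|<\varepsilon/2$.

*(d) Conclusion.* The image under $\Phi_0$ of any state near $\mathcal C_0$ satisfies (4.2) exactly, and it satisfies (4.3) strictly by continuity. A sufficiently thin compact neighborhood $\mathcal C$ of $\mathcal C_0$ is therefore a trap, and the $\xi$-coordinates of $\Phi_0(\mathcal C)$ lie in a compact subset of $(-1,1)^d$. By making $\mathcal C$ thinner, we also ensure that
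$$
\|\xi(\Phi_0^2(\theta))-g(\xi(\theta))\|<3\varepsilon/4
$$
for all $\theta\in\mathcal C$ with $\xi(\theta)$ in the cube.

By (a) and Theorem 1, we obtain runs with $\theta^{(t)}\in\mathcal C$ for which $\sup_t\|\theta^{(t+1)}-\Phi_0(\theta^{(t)})\|$ is as small as we wish. Restrict $\mathcal U$ to the pairs with $\xi^{(0)}\in(-1,1)^d$. Uniform continuity of $\Phi_0$ on $\mathcal C$ then gives (ii). Every value of $\xi^{(0)}$ occurs, since $\mathcal C_0$ contains states with arbitrary $X$ in the cube and $y=0$. The remaining claims follow from Theorem 1 and Proposition 2. ∎

**Corollary 2.** *There are a generically locally identifiable model, an update order, and a nonempty open set of data and starting values for which the BCD estimates are well-defined and bounded but do not converge.*

*Proof.* Take $d=1$, $\varepsilon=1/2$ and $g(\xi)=\max\{-1,\min\{1,-2\xi\}\}$. On the open subset of $\mathcal U$ where $\xi^{(0)}>1/2$, induction gives $(-1)^t\xi^{(2t)}>1/2$ for all $t$. ∎

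## 5. Discussion

The half-collider condition settles whether each BCD update generically has a unique solution. Our examples show that it does not control the limit of these updates. Feedback can draw the algorithm, on an open set of data, to parameters at which the instruments for the bows vanish. The bow coefficients then have an ever smaller effect on the likelihood, but exact maximization can still move them by amounts of order one. They may keep moving forever, or they may hold the other coefficients on a path into a strict saddle point.

In practice, the Hessian check mentioned by DFW therefore cannot be replaced by random initialization. A stopping rule based on the covariance matrix may also report convergence while some estimated effects continue to oscillate. Proposition 1 suggests monitoring how close $(\mathrm{A1})_i$ comes to failing.

We have not estimated the size of our open sets, and we do not claim that these phenomena are frequent. The constructions do not address random update orders or the least squares initialization in the simulations of DFW. Example 1 uses special data and starting values, and we leave open whether accumulation points are always critical when both are generic.

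## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 1

Let $\vartheta^\star$ be the accumulation point. The likelihood values increase to $\ell(\vartheta^\star)$. Take a subsequence of estimates tending to $\vartheta^\star$, and let $i$ be the node updated next. Parametrize block $i$ by $B_{i,\mathrm{pa}(i)}$, $\Omega_{i,\mathrm{sib}(i)}$ and the conditional error variance.

Any block value that is admissible at $\vartheta^\star$ is admissible far along the subsequence. Inserting it there gives a likelihood no larger than that after the update, and so no larger than $\ell(\vartheta^\star)$. By continuity, $\vartheta^\star$ solves its own block problem at $i$.

Write (2.1) as $\|y-X\alpha\|^2/(c_0+c^T\alpha)^2$, and let $\hat\alpha$ be the least squares vector. Under $(\mathrm{A1})_i$, Theorem 1 of DFW states that a minimizer exists if and only if $c_0+c^T\hat\alpha\ne0$. In that case it is unique and equals
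$$
\hat\alpha+\frac{\|y-X\hat\alpha\|^2}{c_0+c^T\hat\alpha}(X^TX)^{-1}c .
$$
The formula also holds when $c=0$.

The update is thus continuous near $\vartheta^\star$ and fixes $\vartheta^\star$. The updated subsequence again tends to $\vartheta^\star$, and we can repeat the argument at each following node. Hence $\vartheta^\star$ maximizes $\ell$ over every block. Every parameter belongs to a block, so the gradient vanishes. ∎

### A.2. Proof of Lemma 1

Because $\Omega$ is block diagonal, the rows of $Z_{\mathrm{sib}(i)}$ form a basis of the row space of $A_{\mathrm{sib}(i)}Y$. The minimization of (2.1) over $\Omega_{i,\mathrm{sib}(i)}$ therefore has a unique solution. It leaves
$$
A_iMA_i^T/\det(A)^2,
$$
where $M$ is positive semidefinite and depends on neither $A_i$ nor $\Omega$. By the Schur complement formula, this ratio equals $\exp f_S$ times a positive factor that does not depend on $A_i$.

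The determinant is linear in row $i$. Consider the affine space of rows that are supported on $\{i\}\cup\mathrm{pa}(i)$ and give determinant one. The map $A_i\mapsto a=A_i/\det A$ is a homeomorphism from the admissible rows onto the relatively open subset $a_i\ne0$ of this space. It turns the ratio into the convex function $aMa^T$. A strict local minimizer is thus the unique global minimizer. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 2

A node $i$ has a parent among its siblings only if $i\in T\setminus\{1\}$, and that parent is $\pi(i)$. The path $w_{\pi(i)}\to\pi(i)$, together with empty paths at all other siblings, verifies the half-collider condition.

The parametrization is rational, so it suffices to find one point at which $(B,\Omega)\mapsto\Theta=A^T\Omega^{-1}A$ is an immersion. We have
$$
\begin{aligned}
\Theta_{WW}&=A_{WW}^T\Omega_{WW}^{-1}A_{WW}+B_{HW}^T\Omega_{HH}^{-1}B_{HW},\\
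\Theta_{WH}&=-A_{WW}^T\Omega_{WW}^{-1}B_{WH}-B_{HW}^T\Omega_{HH}^{-1}A_{HH},\\
\Theta_{HH}&=A_{HH}^T\Omega_{HH}^{-1}A_{HH}+B_{WH}^T\Omega_{WW}^{-1}B_{WH}.
\end{aligned}
$$
The second term of $\Theta_{WW}$ is supported on the instruments, where it equals
$$
M=\operatorname{diag}(v)\,\Omega_{HH}^{-1}\operatorname{diag}(v).
$$
Consider an instrument $w$ whose parents $u_1,\dots,u_m$ in $W$ have nonzero coefficients $\beta_1,\dots,\beta_m$. For $j\neq k$,
$$
\Theta_{u_ju_k}=\frac{\beta_j\beta_k}{\omega_{ww}},\qquad \Theta_{u_jw}=-\frac{\beta_j}{\omega_{ww}},\qquad \Theta_{u_ju_j}=\frac1{\omega_{u_ju_j}}+\frac{\beta_j^2}{\omega_{ww}} .
$$
As $m\ge2$, these equations determine $A_{WW}$ and $\Omega_{WW}$ as rational functions of $\Theta$. We may therefore fix these two matrices and consider the map from $(x,v,B_{WH},\Omega_{HH})$ to $(M,\Theta_{WH},\Theta_{HH})$.

Take $v$ with positive entries, replace it by $rv$, and divide $M$ by $r^2$. The resulting map extends smoothly to $r=0$. There $\Theta_{WH}$ determines $B_{WH}$, and $\Theta_{HH}$ then determines
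$$
A_{HH}^T\Omega_{HH}^{-1}A_{HH}=L^TML,\qquad L=\operatorname{diag}(v)^{-1}A_{HH}.
$$
The matrix $L$ is lower triangular with positive diagonal. By uniqueness and smoothness of triangular Cholesky factors, it is a smooth function of $M$ and $L^TML$. From $L$ and $M$ we recover $v$, $x$ and $\Omega_{HH}$.

At $r=0$, the map thus has a smooth left inverse and is an immersion. It remains an immersion at the chosen point for small $r>0$, which proves the claim. ∎

### B.2. Proof of Lemma 4

Consider one instrument $w$. Let $u_1,\dots,u_m$ be normal with unit variances and common correlation $\tau\in(-1/(m-1),1)$. Let $w=\beta\sum_ku_k+\epsilon$, with an independent normal error of variance $\sigma^2\in(0,1)$. Choose $\beta$ so that $w$ has variance one.

The fitted model treats the $u_k$ as independent, so it assigns to $w$ the variance
$$
\sigma^2+m\beta^2=\sigma^2+\frac{1-\sigma^2}{1+(m-1)\tau}.
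$$
This expression takes every value in $(1/m,\infty)$. For each $i\in H$, choose such a distribution with fitted variance $\kappa_i$.

Now draw the instruments from $\mathcal N(0,R)$. Given them, draw the groups $(u_{i1},\dots,u_{im})$ independently, each from its conditional distribution given $w_i$. The joint covariance matrix $S_{WW}$ is positive definite, and every group together with its instrument has the chosen distribution. No edge joins two different groups, so $\hat\Sigma$ is block diagonal, with the required variances at the instruments. ∎

### B.3. The error covariances in Theorem 1

For $a\in W$, the equality $\omega_{aa}=A_aSA_a^T$ holds from the first update at $a$ onwards. It remains to show that
$$
E=A_{HH}^{-1}(\Omega_{HH}-\Gamma)A_{HH}^{-T}\longrightarrow0,\qquad\text{where }\Gamma=A_HSA_H^T .
$$
Updates in $W$ do not change $E$.

Consider an update at $i\in H$, and mark the new values by a plus sign. The matrices $\Omega_{HH}^+$ and $\Gamma^+$ give the same regression coefficients and residual variance for coordinate $i$ given the others. Their submatrices on $H\setminus\{i\}$ are unchanged by the update. It follows that
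$$
\Omega_{HH}^+-\Gamma^+=L(\Omega_{HH}-\Gamma)L^T,\qquad L=I-\frac{e_ie_i^T(\Gamma^+)^{-1}}{e_i^T(\Gamma^+)^{-1}e_i}.
$$
Since $Le_i=0$ and only row $i$ of $A$ changes, we have $LA_{HH}=LA_{HH}^+$. Therefore
$$
E^+=\Pi_iE\Pi_i^T,\qquad \Pi_i=I-\frac{c_ic_i^T\tilde K}{c_i^T\tilde Kc_i},\qquad \tilde K=(A_{HH}^+)^T(\Gamma^+)^{-1}A_{HH}^+ .
$$

As $z\to0$ with $x$ bounded, $\tilde K$ tends to $S_{HH}^{-1}$. With this limit in place of $\tilde K$, the matrix $\Pi_i$ is the orthogonal projection onto $c_i^\perp$ for the inner product given by $S_{HH}^{-1}$.

The vectors $c_i$ used during one iteration are the columns of a triangular matrix with unit diagonal, even though they are evaluated at different times. Their orthogonal complements thus intersect only in zero, and the product of the projections has norm less than one. The vectors range over a compact set, so this bound is uniform. By continuity, the product of the actual matrices $\Pi_i$ has norm at most a fixed constant less than one in all sufficiently late iterations. Hence $E\to0$. ∎
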